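# Properly Learning Halfspaces on $N$ Points Takes $\Theta(d^2\log N)$ Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is given $N$ points in $\mathbb R^d$ and must find their labeling by an unknown halfspace. It proposes hypotheses and receives counterexamples. With unrestricted hypotheses, $O(d\log N)$ counterexamples suffice. When the hypotheses must themselves be halfspaces, the best known bound is the $O(d^2\log N)$ of Maass and Turán (1994). We show that the extra factor $d$ is necessary. For all $d$ and $N$, some set of $N$ points forces $\Omega(d^2\log(1+N/d^2))$ counterexamples, even for randomized learners. This is tight for $N\le d^2$ and for $N\ge d^{2+\varepsilon}$. When membership queries are also allowed, we determine the complexity for all $d,N\ge2$: it is $\Theta(\min\{N,\,d^2\log N/\log d\})$. Finally, the bound $\Theta(d^2\log N)$ persists when the hypotheses are arbitrary Boolean functions of a fixed number of halfspaces.

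## 1. Introduction

Learning a halfspace from counterexamples is one of the oldest problems in learning theory. The learner holds a linear classifier, is shown a point that it misclassifies, and updates the classifier. This is the equivalence-query model of Angluin (1988), or equivalently the mistake-bound model of Littlestone (1988). A learner whose hypotheses are all halfspaces is called *proper*. The perceptron, Winnow and cutting-plane methods are proper, and their guarantees depend on the margin or the bit length of the data.

Suppose now that the domain is a known set $X\subset\mathbb R^d$ of $N$ points. Then no margin is needed. Halfspaces induce at most $2N^d$ labelings of $X$, so the halving algorithm receives $O(d\log N)$ counterexamples. Its hypotheses, however, are not halfspaces. Maass and Turán (1994) replaced the majority vote by a centerpoint and obtained a proper learner with $O(d^2\log N)$ counterexamples.

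It has remained unclear whether this loss of a factor $d$ is real. On integer grids it is not, since cutting-plane methods come within a factor $O(\log d)$ of halving there. To our knowledge, no published lower bound for halfspaces on $N$ points exceeds the order $d\log N$, which already holds for unrestricted hypotheses.

We prove that the loss is real and that the centerpoint learner is optimal.

### Contributions

- We prove the lower bound $\Omega(d^2\log(1+N/d^2))$ for proper learners, including randomized ones. In particular, there are sets of $d^2$ points on which every proper learner can be made to err on a constant fraction of the domain, while halving errs $O(d\log d)$ times.

- We determine the worst-case complexity of proper learning with membership and equivalence queries for all $d$ and $N$. For $N\ge d^3$, membership queries save exactly a factor $\Theta(\log d)$.

- We extend the lower bound to hypotheses that are arbitrary functions of $r$ halfspaces, at a loss of $O(r^3)$. This covers majority votes, decision trees with $r$ linear splits, and threshold networks of any depth with $r$ units in the first layer.

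**Table 1.** Worst-case number of queries on $N\ge d^3$ points. In the last row, $r$ is fixed and $N\ge d^{12(r+1)}$.

| Hypotheses | Known lower bound | Known upper bound | This paper |
|---|---|---|---|
| Unrestricted | $\Omega(d\log N)$ | $O(d\log N)$ | |
| Halfspaces | $\Omega(d\log N)$ | $O(d^2\log N)$ | $\Theta(d^2\log N)$ |
| Halfspaces, with membership queries | $\Omega(d\log N)$ | $O(d^2\log N/\log d)$ | $\Theta(d^2\log N/\log d)$ |
| Functions of $r$ halfspaces | $\Omega(d\log N)$ | $O(d^2\log N)$ | $\Theta(d^2\log N)$ |

Section 2 discusses earlier work. Section 3 defines the model and recalls the upper bounds. Section 4 states the results, and Section 5 explains the construction informally. Sections 6–9 contain the proofs, and Section 10 lists the remaining questions.

## 2. Related Work

**Halfspaces from counterexamples.** On the grid $\{0,\dots,n-1\}^d$, Maass and Turán (1994) proved the upper bound $O(d^2(\log d+\log n))$ and the lower bound $\Omega(d^2\log n)$. The grid has $N=n^d$ points, so this lower bound is $\Omega(d\log N)$. They also gave the centerpoint learner for arbitrary finite domains. Ashur and Har-Peled (2021) studied the dual problem, called undecided linear programming, and designed fast algorithms for it in fixed dimension.

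**General bounds for proper learning.** Let $K$ be the strong consistency dimension, or dual Helly number, of a class $\mathcal C$. Balcázar et al. (2002) showed that about $K\ln|\mathcal C|$ proper equivalence queries suffice. Hanneke et al. (2021), improving on Chase and Freitag (2020), proved the bound $O(LK\log K)$, where $L$ is the Littlestone dimension. As they note, some classes require $\Omega(LK)$ queries and others only $O(\max\{L,K\})$. For halfspaces on $N$ points we have $K\le d+2$ and $L=O(d\log N)$. The general theory does not say which behavior occurs.

**Other queries.** Hellerstein et al. (1996) and Hegedüs (1995) related learning with membership and equivalence queries to certificate size. The greedy ordering that saves a logarithmic factor appears in Hegedüs (1995) and goes back to Moshkov (1983). Our membership queries are restricted to $X$. If arbitrary points of $\mathbb R^d$ may be queried, $\tilde O(d\log N)$ queries suffice (Hopkins et al., 2020). Our counterexamples are adversarial. If they are random, a proper learner needs only $O(\log|\mathcal C|)$ in expectation (Angluin and Dohrn, 2020).

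**Simple improper hypotheses.** Hanneke et al. (2021) asked how complex the hypotheses of a near-optimal learner must be. Their general result shows that, for halfspaces, majority votes of $O(d)$ halfspaces suffice.

**Positioning of this paper.** The upper bounds used below are known, and our contribution is the lower bounds. They start from Angluin's adversary for singletons and use several standard devices: widely separated weight scales, lifting to a parabola, an edge-deletion adversary for matchings, and Carathéodory's theorem. The new step is to repeat the singleton argument $\Omega(d\log N)$ times in the same $d$ coordinates, using only $N$ points.

## 3. Problem Setup and Algorithms

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A *halfspace* is a function $x\mapsto\mathbf 1[\langle w,x\rangle>b]$.

The learner knows a finite set $X\subset\mathbb R^d$, which is labeled by an unknown target halfspace. An *equivalence query* is a hypothesis $h$. The teacher either confirms that $h$ agrees with the target on $X$, which ends the run, or returns a point of $X$ on which they differ. A *membership query* asks for the label of a point of $X$. The *cost* of a run is the number of counterexamples plus the number of membership queries.

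**Definition 3.1.** Each quantity below is the optimal worst-case cost of a deterministic learner, maximized over $X\subset\mathbb R^d$ with $|X|\le N$.

- $M(d,N)$ allows equivalence queries with halfspaces.
- $M^{\rm mq}(d,N)$ also allows membership queries.
- $M_r(d,N)$ allows equivalence queries $\psi(h_1,\dots,h_r)$. The halfspaces $h_l$ and the function $\psi\colon\{0,1\}^r\to\{0,1\}$ may change with each query.

We use two classical facts. Halfspaces induce at most $2N^d$ labelings of $N$ points (Cover, 1965). A finite labeled set in $\mathbb R^d$ is consistent with a halfspace whenever every subset of at most $d+2$ points is (Kirchberger, 1903). We include the proof of the known upper bounds for completeness.

**Proposition 3.2** (cf. Maass and Turán, 1994; Balcázar et al., 2002; Hegedüs, 1995). For $d,N\ge2$:

(A) $M(d,N)\le\min\{N,\ (d+2)\ln(2N^d)\}$;

(B) $M^{\rm mq}(d,N)\le\min\{N,\ (d+2)\log(2N^d)/\log(d+2)\}$.

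*Proof.* Any consistent learner has cost at most $N$. Let $\mathcal V$ be the set of halfspace labelings consistent with the answers so far.

(A) Call a labeled point *confident* if less than a $1/(d+2)$ fraction of $\mathcal V$ disagrees with it. Any $d+2$ confident points are consistent with a member of $\mathcal V$. Hence some halfspace is consistent with all confident points. Query it. Every counterexample removes at least a $1/(d+2)$ fraction of $\mathcal V$.

(B) Let $f$ be the majority labeling of $\mathcal V$. If $f$ is induced by a halfspace, query it; a counterexample halves $\mathcal V$.

Otherwise, take at most $d+2$ points on which no halfspace agrees with $f$. Query them until an answer disagrees with $f$, always choosing a point at which the most remaining labelings disagree with $f$. These counts are nonincreasing, and they count disjoint subsets of $\mathcal V$. So if the process takes $i$ queries, at most $|\mathcal V|/\max\{2,i\}$ labelings remain.

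In both cases, $\log|\mathcal V|$ falls by at least $\log(d+2)/(d+2)$ per query. ∎

**Remark 3.3.** All three quantities are at least $\lfloor\log(N+1)\rfloor$. Take thresholds on $N$ collinear points. Answer membership queries with the majority label, and answer equivalence queries with a median undetermined point. This covers bounded $d$ and bounded $N$ in the proofs below.

## 4. Main Results

### 4.1 Proper learning from counterexamples

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for all $d,N\ge2$,
$$M(d,N)\ \ge\ c\,d^2\log(1+N/d^2).$$
Moreover, there is a set of at most $N$ points in $\mathbb R^d$ on which every randomized proper learner has at least this expected cost, for some teacher and some target fixed in advance.

The proof is in Section 7. Combining the theorem with Proposition 3.2(A) gives the following.

**Corollary 4.2.** If $N\le d^2$, then $M(d,N)=\Theta(N)$. For every fixed $\varepsilon>0$, if $N\ge d^{2+\varepsilon}$, then $M(d,N)=\Theta(d^2\log N)$.

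*Proof.* In the first case use $\log(1+x)\ge x$ on $[0,1]$. In the second use $N/d^2\ge N^{\varepsilon/(2+\varepsilon)}$. ∎

### 4.2 Membership queries

**Theorem 4.3.** For all $d,N\ge2$,
$$M^{\rm mq}(d,N)=\Theta\Big(\min\Big\{N,\ \frac{d^2\log N}{\log d}\Big\}\Big).$$

The proof is in Section 9.

### 4.3 Extension: functions of several halfspaces

**Theorem 4.4.** If $r\ge1$, $d\ge4r+5$ and $N\ge d^{12(r+1)}$, then
$$M_r(d,N)\ \ge\ \frac{d^2\log N}{256\,(r+1)^3}.$$

The proof is in Section 8. Since $M_r\le M$, the bound is tight for every fixed $r$. For $N\ge d^{3d}$, it also shows that matching the halving bound $O(d\log N)$ requires $r=\Omega(d^{1/3})$, however the halfspaces are combined.

## 5. Proof Overview / Intuition

We view each point of $X$ as a linear form in the unknown weight vector. If several forms sum to zero, no weight vector makes all of them positive. The adversary therefore maintains a zero-sum list of forms, any one of which it can cheaply promise to be positive.

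Split the weights into $k=\Theta(d)$ blocks of constant size. Suppose the learner knows that one block, the *winner*, has total weight 1 and that the others are almost zero. A proper hypothesis must put noticeable weight on some block. The adversary could reply that this block is not the winner, which would force about $k$ counterexamples.

It can be more economical. It reveals only a constant number of bits about the *direction* that the block would have if it were the winner. Such a statement is a homogeneous inequality, so it also holds when the block is zero. If directions have $D$ bits, the adversary can give $D$ answers about each block before ruling it out. This forces $kD$ counterexamples, although only one block has been learned.

Now add a tiny slack to every inequality. For each losing block, the inequalities then hold in a whole neighborhood of zero. At a much smaller scale, these blocks are unconstrained again, and the game restarts with $k-1$ blocks. In total we obtain about $k^2D/2$ counterexamples from $O(k^22^D)$ points.

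For functions of $r$ halfspaces, we replace single forms by sums of $r+1$ forms. For membership queries we need a different domain, in which each label only tests a guess about the target.

## 6. Technical Lemmas

We identify a vector $g$ with the linear form $w\mapsto\langle w,g\rangle$.

**Definition 6.1.** Let $\mathcal G\subset\mathbb R^n$ be finite. In each round of the *$m$-selection game* on $\mathcal G$, the adversary displays a nonempty list of at most $n$ vectors of $\mathcal G$ whose sum is zero. The opponent then selects at most $m$ entries. The adversary *survives $T$ rounds* if, whatever the opponent does, some $w^*$ makes every form selected in the first $T$ rounds strictly positive.

**Proposition 6.2.** Let $m,k,D\ge1$ be integers, and put $q=4m$. There is a set $\mathcal G\subset\mathbb R^{kq+1}$ with $|\mathcal G|<2(kq)^22^D$ on which the adversary survives $Dk(k+1)/2$ rounds of the $m$-selection game.

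The rest of this section proves the proposition.

### 6.1 The forms

Put
$$W=q2^D,\qquad R=2kq(W+2),\qquad z_t=R^{-t},\qquad \sigma_t=(W+2)z_{t+1}.$$
The weight vector has coordinates $w_0$ and $y_{j,i}$, for $j\in[k]$ and $i\in[q]$. We call $(y_{j,i})_{i}$ *block $j$* and write $A_j=\sum_iy_{j,i}$.

The set $\mathcal G$ consists of the following forms, for $t,j\in[k]$, $i\in[q]$ and $s\in[W+1]$:
$$
\begin{aligned}
G_{t,j,i,s}&=Wy_{j,i}-sA_j+\sigma_tw_0,\\
U_{t,j}&=q\sigma_tw_0-A_j,\\
V_{t,j}&=(z_t+z_{k+1})w_0-A_j,\\
Z_t&=\sum_jA_j-\Big(\sum_{\tau<t}(z_\tau+z_{k+1})+(k-t+1)q\sigma_t\Big)w_0 .
\end{aligned}
$$
Their number is at most $k^2(qW+q+3)<2k^2qW=2(kq)^22^D$.

### 6.2 The strategy

Play proceeds in phases $t=1,\dots,k$. Each phase ends with a *winner* $J_t$, and the winners are distinct. The *candidates* in phase $t$ are the $k-t+1$ blocks that have not yet won.

Each candidate has counters $\ell_1,\dots,\ell_q$, reset to zero at the start of the phase, and a budget $B=W-\sum_i\ell_i$. It is *active* if $B\ge q$ and *exhausted* otherwise. For an active candidate, split $B+1$ into integers $\delta_1,\dots,\delta_q$ that differ by at most one, using a fixed rule. Then
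$$1\le\delta_i\le\lfloor B/q\rfloor+1\le 2B/q,\qquad\sum_i(\ell_i+\delta_i)=W+1.\tag{6.1}$$

In each round of phase $t$, the adversary displays:

- the $q$ forms $G_{t,j,i,\ell_i+\delta_i}$, $i\in[q]$, for each active candidate $j$;
- the form $U_{t,j}$ for each exhausted candidate $j$;
- the form $V_{\tau,J_\tau}$ for each $\tau<t$;
- the form $Z_t$.

When entry $i$ of an active candidate is selected, its counter $\ell_i$ increases by $\delta_i$. Other selections change nothing. The phase ends when all candidates are exhausted. The winner is any candidate that became exhausted in the last round.

**Lemma 6.3.** Every displayed list has at most $kq+1$ entries and sums to zero.

*Proof.* Each block contributes at most $q$ entries. By (6.1), the entries of an active candidate $j$ sum to
$$WA_j-(W+1)A_j+q\sigma_tw_0=U_{t,j}.$$
So every candidate contributes $U_{t,j}$ in total. Adding the forms $V_{\tau,J_\tau}$ gives $-Z_t$. ∎

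**Lemma 6.4.** Budgets stay positive. A candidate becomes exhausted only after more than $mD$ of its entries have been selected in the current phase.

*Proof.* Suppose that a round selects $a\le m$ entries of an active candidate. By (6.1), its budget is multiplied by at least $1-a/(2m)\ge2^{-a/m}$. After $\nu$ selections, the budget is therefore at least $W2^{-\nu/m}$. Exhaustion requires this to be less than $q=W2^{-D}$. ∎

### 6.3 The target

Suppose that all $k$ phases have ended. For each $t$, choose $p^t\in\mathbb Z_{\ge0}^q$ with $\sum_ip^t_i=W$ that dominates the counters of $J_t$ at the end of phase $t$. This is possible by Lemma 6.4. Define $w^*$ by
$$w_0=1,\qquad y_{J_t,i}=z_t\,p^t_i/W.\tag{6.2}$$
Then $A_{J_t}=z_t$.

**Lemma 6.5.** Suppose that, for every $t$, the winner $J_t$ was active at the start of every round of phase $t$. Then every selected $G$-form, and every displayed $U$-, $V$- or $Z$-form, is positive at $w^*$.

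*Proof.* Let $G_{t,j,i,s}$ be selected. If $j=J_t$, the selection raised $\ell_i$ to $s$, so $p^t_i\ge s$. The value of the form is $z_t(p^t_i-s)+\sigma_t>0$. Otherwise $j$ wins a later phase, so $A_j\le z_{t+1}$. The value is then at least $-(W+1)z_{t+1}+\sigma_t>0$.

If $U_{t,j}$ is displayed, then $j\ne J_t$ by assumption. Hence $A_j\le z_{t+1}<q\sigma_t$.

The form $V_{\tau,J_\tau}$ has value $z_{k+1}>0$.

Finally, $\sum_jA_j=\sum_{\tau\le k}z_\tau$ and $z_{k+1}\le q\sigma_t$. So $Z_t\ge z_t-kq\sigma_t=z_t/2$. ∎

*Proof of Proposition 6.2.* The strategy is legal by Lemma 6.3. By Lemma 6.4, phase $t$ needs more than $(k-t+1)mD$ selections, and hence more than $(k-t+1)D$ rounds. Play therefore lasts at least $Dk(k+1)/2$ rounds.

After that many rounds, complete the remaining phases by selecting entries of active candidates arbitrarily. This terminates because $\delta_i\ge1$. Lemma 6.5 then supplies $w^*$. ∎

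## 7. Proof of Theorem 4.1

Take $m=1$ in Proposition 6.2, and let $X=\mathcal G\cup\{0\}$. Then $X\subset\mathbb R^{4k+1}$ and $|X|\le32k^22^D$. Targets have the form $\mathbf 1[\langle w^*,x\rangle>0]$, so the origin has label 0.

### 7.1 Deterministic learners

Let $h$ be the current hypothesis. If $h(0)=1$, the teacher returns the origin.

Otherwise, $h(g)=0$ for some entry $g$ of the displayed list, because $h^{-1}(1)$ is convex and the list has mean zero. The teacher selects $g$ and returns it with label 1.

By Proposition 6.2, the first $Dk(k+1)/2$ answers are consistent with a single target.

### 7.2 Randomized learners

We now draw the target before play begins. Let $(J_1,\dots,J_k)$ be a uniformly random permutation of $[k]$. Independently, let $I_{t,j,a}$ be independent uniform elements of $[4]$, for $t,j\in[k]$ and $a\ge1$.

The $a$-th *move* of block $j$ in phase $t$ is a round that selects its entry $I_{t,j,a}$. Phase $t$ now ends as soon as $J_t$ is exhausted. The sequence of counter values of each block is determined by these random variables, so $w^*$ in (6.2) can be fixed in advance. The hypothesis of Lemma 6.5 holds.

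If $h(0)=1$, the teacher again returns the origin. Otherwise it repeats the following steps.

1. Find the first entry $g$ of the current list with $h(g)=0$.
2. If $g$ is a $U$-, $V$- or $Z$-form, return it.
3. Otherwise $g$ is entry $i$ of an active block $j$. Make the next move of block $j$. If this move selects entry $i$, return $g$.

Once all phases have ended, the teacher answers truthfully in any way. By Lemma 6.5, every returned point is a valid counterexample.

We may assume that the cost is almost surely finite. Then all phases end almost surely, because no hypothesis is confirmed earlier. Each move uses a fresh uniform index, so it produces a counterexample with conditional probability $1/4$. The expected cost is thus at least a quarter of the expected number of moves.

During phase $t$, the history reveals about $J_t$ only that it is a candidate that is still active. Conditionally on the history, $J_t$ is uniform among those candidates. Hence the number of blocks exhausted in the phase is uniform on $[k-t+1]$. Each exhausted block has made more than $D$ moves, by Lemma 6.4. The expected cost is therefore at least
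$$\frac D4\sum_{t=1}^k\frac{k-t+2}2\ \ge\ \frac{Dk^2}{16}.\tag{7.1}$$
By averaging, the same bound holds for some fixed outcome of the teacher's random variables.

### 7.3 Choice of parameters

By Remark 3.3 we may assume $d\ge5$ and $N\ge64$. (For randomized learners, use a uniformly random threshold. Revealing median points one at a time, each is a counterexample with probability at least $1/3$, which gives $\Omega(\log N)$.) Put
$$k=\min\{\lfloor(d-1)/4\rfloor,\ \lfloor\sqrt N/8\rfloor\},\qquad D=\lfloor\log(N/(32k^2))\rfloor .$$
Then $k,D\ge1$, $|X|\le N$, and $X$ embeds in $\mathbb R^d$. Also $D\ge\frac17\log(N/k^2)$.

If $k=\lfloor\sqrt N/8\rfloor$, then (7.1) is $\Omega(N)$, and $N\ge d^2\ln(1+N/d^2)$.

Otherwise $k\ge d/8$ and $N/k^2\ge\max\{64,16N/d^2\}\ge1+N/d^2$. So (7.1) is $\Omega(d^2\log(1+N/d^2))$. ∎

## 8. Proof of Theorem 4.4

From a zero-sum list, we construct two points that $r$ given halfspaces cannot tell apart. One is a sparse positive combination of the list, and the other is a sparse negative combination.

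**Lemma 8.1.** Let $g_1,\dots,g_n\in\mathbb R^d$ sum to zero, let $h_1,\dots,h_r$ be halfspaces, and put $m=r+1$. There are nonzero vectors $\lambda^+,\lambda^-\in\{0,1,\dots,2m^2n\}^n$, each with at most $m$ nonzero entries, such that
$$x^+=\sum_i\lambda_i^+g_i\qquad\text{and}\qquad x^-=-\sum_i\lambda_i^-g_i$$
satisfy $h_l(x^+)=h_l(x^-)$ for every $l$.

*Proof.* Write $h_l(x)=\mathbf 1[\langle a_l,x\rangle>b_l]$ and $\mu_l=\max_i|\langle a_l,g_i\rangle|$. Draw $u$ uniformly from $(-m^2,m^2)^n$, and put $x=\sum_iu_ig_i$.

If $\mu_l>0$, condition on all coordinates of $u$ except one that attains $\mu_l$. This gives
$$\Pr\big[\,|\langle a_l,x\rangle-b_l|\le m\mu_l\,\big]\le1/m.$$
Since $r<m$, we can fix $u$ such that
$$|\langle a_l,x\rangle-b_l|>m\mu_l\qquad\text{whenever }\mu_l>0.\tag{8.1}$$

The list sums to zero, so $\pm x=\sum_i(m^2\pm u_i)g_i$. These coefficients are positive and have sum at most $2m^2n$.

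Apply Carathéodory's theorem to the vectors $(\langle a_l,g_i\rangle)_{l\le r}\in\mathbb R^r$. For each sign, it gives nonnegative coefficients $\nu^\pm_i$ with the same sum, at most $m$ of them nonzero, such that
$$\sum_i\nu^\pm_i\langle a_l,g_i\rangle=\pm\langle a_l,x\rangle\qquad\text{for all }l.$$

Put $\lambda_i^\pm=\lceil\nu_i^\pm\rceil$. Then $|\langle a_l,x^\pm\rangle-\langle a_l,x\rangle|\le m\mu_l$. If $\mu_l>0$, (8.1) gives $h_l(x^\pm)=h_l(x)$. If $\mu_l=0$, the three inner products are equal. ∎

*Proof of Theorem 4.4.* Put
$$m=r+1,\qquad k=\Big\lfloor\frac{d-1}{4m}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log N}m-5\log d\Big\rfloor .$$
The assumptions give $k\ge d/(8m)$ and $D\ge\log N/(2m)$. Take $\mathcal G$ from Proposition 6.2, and let
$$X=\Big\{\pm\sum_{i=1}^m\lambda_ig_i\ :\ g_i\in\mathcal G,\ \lambda_i\in\{0,\dots,2m^2d\}\Big\}.$$
Since $m\le d/4$,
$$|X|\le2\,(2d^22^D\cdot3m^2d)^m\le(d^52^D)^m\le N.$$

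Given a hypothesis $h=\psi(h_1,\dots,h_r)$, apply Lemma 8.1 to the displayed list. Then $x^\pm\in X$ and $h(x^+)=h(x^-)$.

If this value is 0, the teacher selects the support of $\lambda^+$ and returns $x^+$ with label 1. Otherwise it selects the support of $\lambda^-$ and returns $x^-$ with label 0.

Any $w^*$ that is positive on the selected entries is consistent with these answers. So the cost is at least $Dk^2/2\ge d^2\log N/(256m^3)$. ∎

## 9. Proof of Theorem 4.3

The upper bound is Proposition 3.2(B). For the lower bound, the domain of Section 6 is unsuitable, because membership queries can search its thresholds directly. We prove the following instead.

**Proposition 9.1.** For all $k\ge2$ and $E\ge1$,
$$M^{\rm mq}(4k+1,\ 10k^{E+1})\ \ge\ Ek(k-1)/2.$$

The notation below is independent of Section 6.

### 9.1 The targets

A target is given by permutations $\pi_1,\dots,\pi_E$ of $[k]$. Block $j$ has the *word* $\omega_j=(\pi_1(j),\dots,\pi_E(j))$. Put $S=Ek$. For a word $u\in[k]^e$ with $0\le e\le E$, let
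$$T(u)=\{(i-1)k+u_i:\ i\le e\}.$$
The sets $T(\omega_j)$ partition $[S]$. We say that block $j$ *owns* the times in $T(\omega_j)$.

Put $\eta=1/(4kS)$ and $R=5S/\eta$. Let $\Gamma\ge4k$ be a large number, chosen below. Define
$$\alpha(u)=\sum_{s\in T(u)}R^{-s},\qquad\beta(u)=\sum_{s\in T(u)}sR^{-s},\qquad\xi(u)=\sum_{i\le e}u_i\Gamma^{-i}.$$

The weight vector has coordinates $w_0$ and $(\alpha_j,\beta_j,\xi_j,\zeta_j)_{j\in[k]}$. At a target, $w_0=1$ and
$$(\alpha_j,\beta_j,\xi_j,\zeta_j)=\big(\alpha(\omega_j),\ \beta(\omega_j),\ \xi(\omega_j),\ \xi(\omega_j)^2\big).$$
We write forms affinely, with constant terms understood as multiples of $w_0$. A form has label 1 exactly when it is positive at the target.

Two auxiliary expressions are needed. The first detects prefixes. For $u\in[k]^e$, let
$$Q_{j,u}=\Gamma^{2e+1}\big(\zeta_j-2\xi(u)\xi_j+\xi(u)^2\big).$$
The distance $|\xi(\omega_j)-\xi(u)|$ is at most $2k\Gamma^{-e-1}$ if $u$ is a prefix of $\omega_j$, and at least $\Gamma^{-e}/2$ otherwise. So, at every target,
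$$0\le Q_{j,u}\le4k^2/\Gamma\ \text{ if $u$ is a prefix of }\omega_j,\qquad Q_{j,u}\ge\Gamma/4\ \text{ otherwise}.\tag{9.1}$$

The second detects the owner of time $s$. Let $F_s(a,b)=R^s(b-(s-1)a)$ and $\varphi(i)=(i+1)R^{-i}$. Then
$$F_s(\alpha(u),\beta(u))=\sum_{s'\in T(u)}\varphi(s'-s).\tag{9.2}$$
We have $\varphi(0)=1$, $\varphi(i)\le0$ for $i<0$, and $\varphi(i)>0$ for $i>0$. Moreover, $\sum_{i\ge1}\varphi(i)\le4/R<\eta$.

### 9.2 The domain

The set $X$ consists of the origin, the constant form 1, and the following forms. Here $j,t\in[k]$, $u\in[k]^e$, $0\le e\le E$ and $s\in[S]$.
$$
\begin{aligned}
C_{j,u}&=\eta-Q_{j,u},\\
P_{j,u}&=Q_{j,u}+\eta+R^{ek}(\alpha_j-\alpha(u)),\\
P'_{j,u}&=Q_{j,u}+\eta-R^{ek}(\beta_j-\beta(u)),\\
B_{j,u,t}&=Q_{j,u}+\eta-F_{ek+t}\big(\alpha_j-\alpha(u),\ \beta_j-\beta(u)\big)\qquad(e<E),\\
Z_s&=\sum_jF_s(\alpha_j,\beta_j)-\sum_{1\le s'<s}\varphi(s'-s)-\tfrac12 .
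\end{aligned}
$$
There are at most $2k^E$ words, so $|X|\le8k^{E+1}+S+2\le10k^{E+1}$.

At the targets, the terms of $P$, $P'$ and $B$ other than $Q_{j,u}$ take finitely many values, none of which depends on $\Gamma$. Choose $\Gamma$ so that $\Gamma/4$ exceeds all their absolute values and $4k^2/\Gamma<\eta$.

**Lemma 9.2.** At every target:

(A) the forms $1$, $P_{j,u}$, $P'_{j,u}$ and $Z_s$ are positive;

(B) $C_{j,u}$ is positive if and only if $u$ is a prefix of $\omega_j$;

(C) $B_{j,u,t}$ is positive if and only if $(u,t)$ is not a prefix of $\omega_j$.

*Proof.* Part (B) follows from (9.1). By (9.2), $Z_s=\sum_{s\le s'\le S}\varphi(s'-s)-\frac12\ge\frac12$. If $u$ is not a prefix of $\omega_j$, then $P_{j,u}$, $P'_{j,u}$ and $B_{j,u,t}$ are positive by the choice of $\Gamma$.

Suppose that $u$ is a prefix of $\omega_j$. All times in $T(\omega_j)\setminus T(u)$ exceed $ek$. Hence $\alpha_j\ge\alpha(u)$ and $R^{ek}(\beta_j-\beta(u))\le2S/R<\eta$. This completes (A).

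For (C), put $s=ek+t$. The $F$-term of $B_{j,u,t}$ is the sum of $\varphi(s'-s)$ over $s'\in T(\omega_j)\setminus T(u)$. If $\pi_{e+1}(j)\ne t$, the time $s$ does not occur. The sum is then less than $\eta$, so $B_{j,u,t}>0$. If $\pi_{e+1}(j)=t$, then $s$ is the earliest time that occurs. The sum is then at least 1, so $B_{j,u,t}<2\eta-1<0$. ∎

Fix a target and a time $s=ek+t$, with $0\le e<E$ and $t\in[k]$. Let $u_j$ be the prefix of $\omega_j$ that records the times before $s$ owned by $j$. Its length is $e$ or $e+1$. The *list at time $s$* consists of:

- the forms $1$, $Z_s$ and all $C_{j,u_j}$;
- $B_{j,u_j,t}$ for each $j$ with $|u_j|=e$;
- $P_{j,u_j}$ and $P'_{j,u_j}$ for each $j$ with $|u_j|=e+1$.

It depends only on $s$ and the owners of the earlier times.

**Lemma 9.3.** No halfspace labels the origin 0 and every entry of this list 1.

*Proof.* Such a halfspace has threshold $b\ge0$, so its weight vector makes all entries positive. In particular $w_0>0$, and we rescale to $w_0=1$. The forms $C_{j,u_j}$ give $Q_{j,u_j}<\eta$. Put
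$$\Delta_j=F_s\big(\alpha_j-\alpha(u_j),\ \beta_j-\beta(u_j)\big).$$

If $|u_j|=e$, then $B_{j,u_j,t}>0$ gives $\Delta_j<2\eta$. If $|u_j|=e+1$, the forms $P$ and $P'$ give
$$R^{(e+1)k}(\alpha_j-\alpha(u_j))>-2\eta,\qquad R^{(e+1)k}(\beta_j-\beta(u_j))<2\eta .$$
Since $s\le(e+1)k$, it follows that $\Delta_j<2\eta s$.

Thus $\sum_j\Delta_j<2\eta Sk=\frac12$. But the sets $T(u_j)$ partition $[s-1]$, so (9.2) gives $Z_s=\sum_j\Delta_j-\frac12<0$. This is a contradiction. ∎

### 9.3 The adversary

*Proof of Proposition 9.1.* The teacher maintains bipartite graphs $H_1,\dots,H_E$ on $[k]\times[k]$, initially complete. A target is *live* if each $\pi_e$ is a perfect matching of $H_e$. We maintain that live targets exist and that all of them agree with the answers so far. Each query deletes at most one edge.

*Membership queries.* By Lemma 9.2, the label is either constant or determined by whether some word $u$ is a prefix of some $\omega_j$. If it is the same for all live targets, the teacher returns it. Otherwise, some live target has $\pi_i(j)\ne u_i$ for some $i$. The teacher deletes $(j,u_i)$ from $H_i$ and answers that $u$ is not a prefix.

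*Equivalence queries.* Suppose that at least two targets are live. Let $s=ek+t$ be the first time whose owner differs between live targets. They all have the same list at time $s$.

If $h(0)=1$, the teacher returns the origin. Otherwise, Lemma 9.3 gives an entry $g$ of the list with $h(g)=0$. If $g$ is not a $B$-form, it is positive at all live targets, and the teacher returns it.

Suppose that $g=B_{j,u_j,t}$. By the choice of $s$, there is a live target in which $j$ does not own $s$. The teacher deletes $(j,t)$ from $H_{e+1}$, if present, and returns $g$. By Lemma 9.2(C), $g$ is positive at all remaining live targets.

*Counting.* No hypothesis is confirmed until every $H_e$ has a unique perfect matching $\pi_e$. At that point, for each pair $j\ne j'$, one of the edges $(j,\pi_e(j'))$ and $(j',\pi_e(j))$ is absent, since otherwise they could be swapped into the matching. So each graph has lost at least $k(k-1)/2$ edges. ∎

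*Proof of Theorem 4.3.* By Remark 3.3 we may assume $d\ge9$ and $N\ge40$. Put
$$k=\min\{\lfloor(d-1)/4\rfloor,\ \lfloor\sqrt{N/10}\rfloor\}\ge2,$$
and let $E\ge1$ be the largest integer with $10k^{E+1}\le N$. Then $N<10k^{E+2}\le k^{7E}$, so $E\ge\log N/(7\log d)$.

By Proposition 9.1, the cost is at least $Ek^2/4$. If $k=\lfloor\sqrt{N/10}\rfloor$, this is $\Omega(N)$. Otherwise $k\ge d/8$, and it is $\Omega(d^2\log N/\log d)$. ∎

## 10. Conclusion

On a worst-case set of $N\ge d^{2+\varepsilon}$ points, requiring linear hypotheses multiplies the number of counterexamples by $\Theta(d)$. Halfspaces therefore attain the product of the Helly number and the Littlestone dimension. Membership queries recover only a factor $\Theta(\log d)$. For $N$ at least a suitable power of $d$, a fixed number of halfspaces per hypothesis recovers only a constant factor.

Three questions remain. First, for equivalence queries alone, our bounds can differ by a factor $O(\log d)$ in the window $d^2\ll N\le d^{2+o(1)}$. Second, on large domains, the number of halfspaces per hypothesis needed to match halving lies between $\Omega(d^{1/3})$ and $O(d)$. Third, the learners of Proposition 3.2 enumerate $N^{O(d)}$ labelings, and we do not know whether a polynomial-time proper learner can attain their bounds.
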